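\documentclass[11pt,a4paper]{article}
\usepackage[margin=29mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\calF}{\mathcal F}
\title{Break-Even Risk and the Regulatory Policy Switch\\with Hidden Network Equilibria: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A regulator who chooses a corrective charge together with Gaussian monitoring may move abruptly from strict regulation without information to informed specialization. \citet{jaag2026} proves this for a two-population network game under three primitive inequalities, when producers' anticipation of policy is zero or sufficiently weak. We give a short elementary proof of the full theorem. The critical risk cost is written down as a max--min of difference quotients, and a single trial policy shows that the optimum jumps there. No derivative or asymptotic expansion is taken in the policy problem, and one argument covers zero and weak anticipation. The proof also shows that the third inequality is redundant and that the switching network weight is locally unique.
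\end{abstract}

\section{Introduction}

Information about a hidden configuration is worth buying only if the differences it reveals are large. A corrective charge controls the size of those differences. A regulator who holds both instruments may therefore prefer either extreme to a compromise: suppress the differences and learn nothing, or tolerate them and monitor.

\citet[Theorem~3]{jaag2026} makes this precise in a two-population network economy. Three primitive inequalities imply a unique risk cost at which the two regimes tie. The optimal policy then jumps as network exposure varies, and a switch survives when producers weakly anticipate the regulator's later action. This is the central existence result of that paper, and its institutional extension asks when the switch remains optimal.

The original proof optimizes out the monitoring precision. It differentiates the posterior-quality function by Gaussian integration by parts, expands it to second order, and finds the asymptotics of the optimal precision. From these it computes the one-sided curvature of the optimized information surplus. It then proves in turn that a tie exists, is unique, and occurs at a positive risk cost. The crossing is established without anticipation, and a further perturbation argument with a uniform welfare gap treats positive anticipation.

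Our proof rests on two observations. First, the optimal precision need not be studied, because one explicit trial policy suffices. A pointwise inequality for $\tanh$ bounds its value. Second, welfare is linear in the risk cost, so a high-amplitude policy and a low-amplitude policy tie at a risk cost given by a difference quotient. This quotient is visibly increasing in network exposure, with zero or weak anticipation alike. Near the reference economy, its max--min over the two kinds of policy is the boundary between the regimes, and the theorem can be read off from it.

The shorter route gives slightly more. One of the three inequalities can be dropped, the switch is locally unique under weak anticipation, and the existence of a successful trial policy is necessary as well as sufficient. The next sections discuss earlier work, recall the model, and state the results. The proofs are in the appendix and use no result of \citet{jaag2026}.

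\section{Related Literature}

The model and the switching theorem are due to \citet{jaag2026}, whose proof is the only earlier one we know. We keep three of its ideas: the bound $f(v)\leq v$ rules out monitoring at small amplitudes, greater exposure favors larger amplitudes, and the intermediate value theorem locates the switching weight under anticipation. The second is an instance of monotone comparative statics \citep{topkis1978,milgrom1994}. Our contribution is to replace the curvature analysis by a trial policy, and the separate tie, crossing, and perturbation arguments by one formula.

The tools have known antecedents. The equivalence between optimizing a ratio and finding the zero of a parametric program goes back to \citet{jagannathan1966} and \citet{dinkelbach1967}, and \citet{crouzeix1985} treat minimax ratios. Our break-even formula applies that device. The Gaussian symmetry identity in our first step appears in \citet[Appendix~I]{guo2005}. Our lower bound on posterior quality is a weak form of the classical linear-estimator bound \citep[Proposition~15]{guo2011}. We prove the versions we need.

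Finally, nonconcavities in the value of information are familiar from \citet{radner1984}, and \citet{keppo2008} derive lumpy demand for Gaussian information. In those settings the marginal value of the first unit of information is zero. Here it is positive at every positive amplitude, and the jump comes from choosing amplitude and precision jointly.

\section{Network Economy and Welfare}

\subsection{Private activity and public instruments}

We recall the economy of \citet{jaag2026}. A unit mass of producers is divided into two equal groups, with signs $\sigma_i=\pm1$. Symmetric weights $w_{ij}$ spread mass $q$ uniformly over the other group and $1-q$ over one's own. Given a charge $r\geq0$ and a public service $t$, producer $i$ chooses $x_i\in\mathbb R$ and receives
\begin{equation}
u_i=-\frac{x_i^2}{2}-\int w_{ij}\Bigl[\alpha x_ix_j+\frac{(x_i-x_j)^4}{32}+\frac r4(x_i-x_j)^2\Bigr]dj+\sigma_i(\omega x_i+\nu)t .
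\label{eq:u}
\end{equation}
Producers observe a fair sign $S$ and coordinate on $x_i=\sigma_id$, where $d=S\sqrt a$. The number $a\geq0$ is the \emph{amplitude}. Aggregate activity is $m=\int x_i\,di$. Gradient adjustment means $\dot x_i=\E[\partial u_i/\partial x_i\mid S]$, on profiles with finite payoffs.

The regulator does not see $S$. It buys a precision $\tau\geq0$ at cost $c_1\tau+c_2\tau^2/2$ and observes $Y=d+\xi$ with independent noise $\xi\sim N(0,1/\tau)$. It then chooses $t$ to maximize the conditional expectation of the service surplus $\beta dt-\chi t^2/2$, where $\beta,\chi>0$ and $0\leq2\omega\leq\beta$. The charge is rebated and costs $\kappa r^2/2$ to administer. Outside households bear an uninsured-risk loss $\eta a$.

\subsection{The regulatory program}

Write $\mu=\omega\beta/\chi$ for the strength of anticipation, and set $B=\beta^2/(2\chi)$. With $N$ standard normal, posterior quality and net information surplus are
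\[
f(v)=\E\tanh^2(v+\sqrt vN),\qquad
I(a,\tau)=Baf(a\tau)-c_1\tau-\tfrac{c_2}2\tau^2 .
\]
The function $f$ takes values in $[0,1]$, vanishes at zero, and is continuous by dominated convergence. Define
\begin{gather*}
a_0=\sqrt{c_1/B},\qquad q_E=\frac{\alpha+1}{2\alpha},\qquad E(q)=2\alpha-\frac{\alpha+1}q,\\
D(q)=2q+\kappa,\qquad K(q)=4\alpha q-2\alpha-1+\kappa E(q).
\end{gather*}
We drop the argument $q$ when it is clear. A \emph{policy} is a pair $(a,\tau)\in[0,\infty)^2$ whose implementing charge
\begin{equation}
r(a,\tau)=E-a+\frac\mu qf(a\tau)=2\alpha-a-\frac{\alpha+1-\mu f(a\tau)}q
\label{eq:r}
\end{equation}
is nonnegative. An \emph{optimum} is a policy that globally maximizes
\begin{equation}
\calF(a,\tau)=qa(4\alpha-a)-(2\alpha+1+\eta)a-\frac\kappa2r(a,\tau)^2+I(a,\tau).
\label{eq:F}
\end{equation}
This is program (4.10) of \citet{jaag2026}. Appendix~\ref{app:model} rederives it. It also checks that the equilibrium-regularity restrictions of that paper hold at the optima found below.

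\section{Optimal Monitoring and the Policy Switch}

\subsection{Existence from primitives}

Call a policy \emph{uninformed} if $\tau=0$ and $a<a_0$, and \emph{informed} if $\tau>0$ and $a>a_0$.

\begin{theorem}[The discrete policy switch]\label{thm:main}
Let $\alpha>1$ and $\kappa,B,c_1,c_2>0$ be fixed, and let $q_0\in(q_E,1)$ satisfy
\begin{equation}
a_0<E(q_0),\qquad \frac{4B^2a_0^2}{2Ba_0^3+c_2}>D(q_0).
\label{eq:hyp}
\end{equation}
Then there is $\eta^*>1$ with the following properties.
\begin{enumerate}
\item[(i)] Let $q=q_0$ and $\mu=0$. At $\eta=\eta^*$ there are optima $(a_L,0)$ and $(a_H,\tau_H)$ with
\[
0\leq a_L<a_0<a_H\leq E(q_0),\qquad \tau_H>0.
\]
Every optimum is informed if $\eta<\eta^*$ and uninformed if $\eta>\eta^*$. Thus $\eta^*$ is the only risk cost at which the two classes tie.
\item[(ii)] Let $\eta=\eta^*$. There are an interval $J$ around $q_0$ and a number $\bar b<a_0$ such that each sufficiently small $\mu\geq0$ has a unique switching weight $q^*(\mu)$ in the interior of $J$. For $q\in J$ below it, the optimum is unique and uninformed, with $a\leq\bar b$. For $q\in J$ above it, every optimum is informed. At $q^*(\mu)$ both kinds are optimal. The amplitude therefore jumps by at least $a_0-\bar b$. Moreover, $q^*(0)=q_0$ and $q^*(\mu)\to q_0$ as $\mu\downarrow0$.
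\item[(iii)] For all $q,r,\tau,\mu$, gradient adjustment gives $\dot m=-(1+\alpha)m$.
\end{enumerate}
\end{theorem}

This contains every assertion of \citet[Theorem~3]{jaag2026}. That theorem also assumes $K(q_0)>D(q_0)a_0$. The assumption follows from $a_0<E(q_0)$, because $2qE=4\alpha q-2\alpha-2$ gives
\begin{equation}
K=1+DE.
\label{eq:K}
\end{equation}

\subsection{Interpretation and an exact criterion}

Suppose $\mu=0$ and a regulator unable to monitor would choose the amplitude $a_0$. Moving to a larger amplitude $a$ then costs $D(a-a_0)^2/2$. The switch occurs exactly when information can more than pay for one such move.

\begin{proposition}[The trial-policy criterion]\label{prop:exact}
Keep the assumptions of Theorem~\ref{thm:main} except the second inequality in \eqref{eq:hyp}. The conclusions of the theorem hold if and only if
\begin{equation}
I(\hat a,\hat\tau)>\tfrac12D(q_0)(\hat a-a_0)^2
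\quad\text{for some }\hat a\in(a_0,E(q_0)]\text{ and }\hat\tau>0.
\label{eq:trial}
\end{equation}
\end{proposition}

\paragraph{An analytical example.}
The parameters used by \citet{jaag2026} are $\alpha=3$, $q_0=24/25$, $\kappa=c_1=1$, $B=4$, and $c_2=1/10$. They give $a_0=1/2$, $E=11/6$, and $D=73/25$. For the trial policy $(\hat a,\hat\tau)=(1,10/27)$, the bound \eqref{eq:I} below yields $I\geq5/9$. The right side of \eqref{eq:trial} is only $73/200$.

\section{Scope and Conclusion}

The policy switch follows from one profitable trial policy and a break-even risk cost that rises with network exposure. In the optimization argument, the signal enters only through the continuity of $f$ and the bounds $0\leq f\leq1$ and $v-v^2\leq f(v)\leq v$.

As in the original theorem, the network has two symmetric blocks, anticipation is zero or weak, and the informed optimum need not be unique. Uniqueness of the switching weight is asserted only near $q_0$. We do not revisit the sensitivity formulas or the certification and audit comparisons of \citet{jaag2026}.

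\appendix

\section{Proof of the Policy Switch}\label{app:proof}

We first prove Theorem~\ref{thm:main}. Put $s=(K-\eta)/D$. Completing the square in \eqref{eq:F} gives
\begin{equation}
\calF(a,\tau)=\text{const}-\tfrac D2(a-s)^2+I(a,\tau)
\qquad\text{if }\mu=0\text{ or }\tau=0,
\label{eq:square}
\end{equation}
where the constant does not depend on the policy.

\paragraph{Step 1: A trial policy.}
For $v>0$, the density of $Z=v+\sqrt vN$ is proportional to $e^ze^{-z^2/(2v)}$. Since $(1-\tanh z)e^z=1/\cosh z$ is even,
\begin{equation}
\E[g(Z)\tanh Z]=\E[g(Z)]\quad\text{for every odd $g$ with }\E|g(Z)|<\infty.
\label{eq:sym}
\end{equation}
In particular, $\E[Z\tanh Z]=v$, while $\E Z^2=v+v^2$. Taking expectations in
\[
2z\tanh z-z^2\leq\tanh^2z\leq z\tanh z
\]
gives $v-v^2\leq f(v)\leq v$. As $c_1=Ba_0^2$, it follows that
\begin{equation}
B(a^2-a_0^2)\tau-\tfrac12(2Ba^3+c_2)\tau^2\;\leq\;I(a,\tau)\;\leq\;B(a^2-a_0^2)\tau-\tfrac12c_2\tau^2.
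\label{eq:I}
\end{equation}
For $\hat a>a_0$, take $\hat\tau=B(\hat a^2-a_0^2)/(2B\hat a^3+c_2)$. The lower bound becomes
\[
I(\hat a,\hat\tau)\geq\frac{B^2(\hat a+a_0)^2}{2B\hat a^3+c_2}\cdot\frac{(\hat a-a_0)^2}2 .
\]
By \eqref{eq:hyp}, this proves \eqref{eq:trial} for $\hat a$ close to $a_0$. That inequality is strict, so we can fix $\bar b\in(0,a_0)$ with
\begin{equation}
I(\hat a,\hat\tau)>\tfrac12D(q_0)(\hat a-\bar b)^2.
\label{eq:bbar}
\end{equation}

\paragraph{Step 2: The break-even risk cost.}
Let $q$ range over a compact interval $J\subset(q_E,1)$ on which $E>a_0$ and whose interior contains $q_0$. Let $0\leq\mu\leq(a_0-\bar b)/2$. Then $\mu/q\leq a_0-\bar b$, because $q>1/2$. Also $\mu<a_0<E<\alpha+1$. By \eqref{eq:r}, each charge $r(a,\tau)$ therefore increases with $q$, and every policy has $a<2\alpha$. Since $I\leq2\alpha B-c_2\tau^2/2$ and the set of policies is closed, an optimum exists.

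Call a policy \emph{high} if $a\geq a_0$, and \emph{low} if it equals $(b,0)$ with $0\leq b\leq\bar b$. For a high and a low policy, with charges $r_H$ and $r_L$, subtraction in \eqref{eq:F} gives
\begin{gather}
\calF(a,\tau)-\calF(b,0)=(a-b)(\gamma-\eta),\label{eq:diff}\\
\gamma=q(4\alpha-a-b)-2\alpha-1+\frac{I(a,\tau)+\frac\kappa2(r_L-r_H)(r_L+r_H)}{a-b}.\notag
\end{gather}
The number $\gamma$ does not involve $\eta$. Define
\begin{equation}
\Gamma(q,\mu)=\max_{(a,\tau)\text{ high}}\ \min_{0\leq b\leq\bar b}\ \gamma .
\label{eq:Gamma}
\end{equation}

\emph{The extrema are attained and $\Gamma$ is continuous.} Write the high policies as
\[
a=a_0+\theta\bigl[E+\mu f(v)/q-a_0\bigr],\qquad \tau=v/a,\qquad \theta\in[0,1],\ v\geq0.
\]
Since $a-b\geq a_0-\bar b$, the function $\gamma$ is continuous in $(\theta,v,b,q,\mu)$. The bound on $I$ above shows that $\gamma\to-\infty$ as $v\to\infty$, uniformly in the other variables. Thus \eqref{eq:Gamma} is a max--min of a uniformly continuous function over a fixed compact box.

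\emph{The function $\Gamma$ is strictly increasing in $q$.} Fix a high and a low policy and raise $q$. Both charges rise, so both policies remain feasible. The factors $r_L+r_H$ and $r_L-r_H=a-b-\mu f(a\tau)/q$ are nonnegative and nondecreasing, and $4\alpha-a-b>0$. Hence every $\gamma$ rises strictly, and so does $\Gamma$.

\paragraph{Step 3: The break-even cost separates the regimes.}
Suppose $s\leq\bar b$. By \eqref{eq:square}, the low policy $L=(\max\{s,0\},0)$ is the unique best policy with $\tau=0$. A policy with $a\leq a_0$ and $\tau>0$ is strictly worse than $(a,0)$, because $I(a,\tau)<0$ by \eqref{eq:I} and $r(a,\tau)\geq r(a,0)>0$. So every optimum is either $L$ or informed. Informed policies are high, and \eqref{eq:diff} leaves three cases.
\begin{enumerate}
\item[(a)] If $\eta<\Gamma$, a maximizer in \eqref{eq:Gamma} strictly beats every low policy. Every optimum is informed.
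\item[(b)] If $\eta>\Gamma$, every high policy is strictly beaten by some low policy. The only optimum is $L$.
\item[(c)] If $\eta=\Gamma$, both comparisons hold weakly. The second shows that $L$ is optimal. The first then shows that a maximizer in \eqref{eq:Gamma} is also optimal, and hence informed.
\end{enumerate}

\paragraph{Step 4: The switch.}
Set $\eta^*=\Gamma(q_0,0)$, and first take $q=q_0$ and $\mu=0$. At the risk cost $K-D\bar b$ we have $s=\bar b$. There the trial policy strictly beats every low policy, by \eqref{eq:square} and \eqref{eq:bbar}. Equations \eqref{eq:diff} and \eqref{eq:K} give
\[
\eta^*>K-D\bar b=1+D(E-\bar b)>1.
\]
Thus $s<\bar b$ for all $\eta\geq\eta^*$, and cases (b) and (c) prove (i) for these risk costs. Lowering $\eta$ from $\eta^*$ adds $(\eta^*-\eta)a$ to welfare, so $(a_H,\tau_H)$ then strictly beats every policy of smaller amplitude. Every optimum therefore has $a>a_0$. It also has $\tau>0$, by \eqref{eq:square} and because \eqref{eq:I} makes $I(a,\tau)$ positive for small $\tau>0$. This proves (i).

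Now fix $\eta=\eta^*$ and shrink $J$ so that $s<\bar b$ throughout. For any $q_-<q_0<q_+$ in $J$,
\[
\Gamma(q_-,\mu)<\eta^*<\Gamma(q_+,\mu)
\]
holds at $\mu=0$ by monotonicity, and hence for small $\mu$ by continuity. So $\Gamma(q,\mu)=\eta^*$ has exactly one solution $q^*(\mu)$ in $J$, and it lies in $(q_-,q_+)$. By definition $q^*(0)=q_0$, and $q^*(\mu)\to q_0$ because $q_\pm$ were arbitrary. Cases (b), (c), and (a) apply below, at, and above $q^*(\mu)$, respectively. This proves (ii).

For (iii), integrate the adjustment equation
\begin{equation}
\dot x_i=-x_i-\int w_{ij}\Bigl[\alpha x_j+\frac{(x_i-x_j)^3}8+\frac r2(x_i-x_j)\Bigr]dj+\omega\sigma_i\E[t\mid S]
\label{eq:grad}
\end{equation}
over $i$. The terms odd in $x_i-x_j$ cancel because $w$ is symmetric. The last term cancels because the groups have equal size. Since $\int w_{ij}\,di=1$, what remains is $-(1+\alpha)m$.\qed

\paragraph{Proposition~\ref{prop:exact}.}
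The proof above uses the second inequality in \eqref{eq:hyp} only to obtain \eqref{eq:trial}, so \eqref{eq:trial} is sufficient. Conversely, consider the tie in (i). Since $(a_L,0)$ is optimal and $a_L<E$, equation \eqref{eq:square} forces $s\leq a_L$. The same equation then gives
\[
I(a_H,\tau_H)=\tfrac D2(a_H-a_L)(a_H+a_L-2s)\geq\tfrac D2(a_H-a_L)^2>\tfrac D2(a_H-a_0)^2 .
\]
Hence $(a_H,\tau_H)$ satisfies \eqref{eq:trial}.\qed

\section{Derivation of the Regulatory Program}\label{app:model}

\paragraph{Equilibrium and welfare.}
For completeness we repeat the model computation of \citet{jaag2026}. By Bayes' rule the optimal service is $t=(\beta/\chi)\sqrt a\tanh(\tau\sqrt aY)$. Given $S$, the variable $S\tau\sqrt aY$ has the law of $Z$ with $v=a\tau$. The expected service surplus is therefore $Baf(a\tau)$, and \eqref{eq:sym} with $g=\tanh$ gives $\omega\E[t\mid S]=\mu f(a\tau)d$.

The payoff \eqref{eq:u} is strictly concave in $x_i$, so equilibrium means that the right side of \eqref{eq:grad} vanishes. At $x_i=\sigma_id$ it equals $\sigma_id\,[q(E-r-a)+\mu f(a\tau)]$. This gives \eqref{eq:r} for $a>0$. At $a=0$ the program assigns the limiting charge $r=E$. After the rebate and apart from the service, two representative producers together earn $-a-2\alpha(1-2q)a-qa^2$. Adding $I(a,\tau)-\eta a-\kappa r^2/2$ gives \eqref{eq:F}.

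\paragraph{Regularity.}
\citet[Theorem~2]{jaag2026} imposes $q>\mu\tau$ and $r<E$ on equilibria of positive amplitude. Each optimum in Theorem~\ref{thm:main}(ii) is at least as good as $(0,0)$, so the bound $I\leq2\alpha B-c_2\tau^2/2$ limits its precision uniformly in $q\in J$ and small $\mu$. Hence $q>\mu\tau$ for small $\mu$, and trivially so at $\mu=0$. The bound $f(v)\leq v$ then gives $E-r\geq a(1-\mu\tau/q)>0$ whenever $a>0$. Adding these restrictions to the program thus leaves the optima in Theorem~\ref{thm:main} unchanged.

\end{document}
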